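# Short Proofs for Linearizable Quadratic Combinatorial Optimization Problems: Spanning Trees of Complete and 3-Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waddell characterized the linearizable instances of a quadratic combinatorial optimization problem (QCOP) through the affine hull of a lifted set. That theorem follows from the definition by a substitution, which we record in two sentences. The difficult step in Waddell's paper is its application to the quadratic minimum spanning tree problem (QMSTP): on a complete graph, the quadratic costs of every linearizable instance form a weak sum. We give a short proof of this statement that needs no induction, base-case computation or list of edge configurations, and that works on every simple 3-connected graph. We also show that no other connected simple graph with at least four edges has this property, which answers a question of Ćustić and Punnen.

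**Key Words:** quadratic combinatorial optimization, linearizable, spanning tree, weak sum matrix, 3-connected graph

## 1 Introduction

A quadratic combinatorial optimization problem charges a cost for each chosen element and for each chosen pair. If $X\subseteq\{0,1\}^m$ is the nonempty set of feasible incidence vectors, the problem reads

$$\text{QCOP: minimize}\Big\{\boldsymbol c^{\top}\boldsymbol x+\sum_{i<j}q_{ij}x_ix_j:\ \boldsymbol x\in X\Big\}.\tag{1}$$

Such problems can be NP-hard even when linear optimization over $X$ is easy, as happens for the QMSTP [1]. It is therefore useful to recognize instances that are linear in disguise. An instance is *linearizable* if there are $\hat{\boldsymbol c}\in\mathbb R^m$ and $\kappa\in\mathbb R$ with

$$\boldsymbol c^{\top}\boldsymbol x+\sum_{i<j}q_{ij}x_ix_j=\kappa+\hat{\boldsymbol c}^{\top}\boldsymbol x\qquad\forall\,\boldsymbol x\in X.\tag{2}$$

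Linearizable instances also supply lower bounds for general ones [3, 4].

For the QMSTP, a sufficient condition is that the costs form a *weak sum*, that is, $q_{ef}=\lambda_e+\lambda_f$ for some vector $\boldsymbol\lambda$. Ćustić and Punnen [2] proved this condition necessary on complete graphs, and on complete bipartite graphs with both sides of size at least three. They asked on which biconnected graphs it is necessary. Waddell [5] gave a polyhedral characterization of linearizability for all QCOPs and used it to reprove the complete graph case. The same paper shows that no fixed bound on the minimum degree ensures necessity, and suggests that 3-connectivity might.

This paper reproves these results. For the general characterization [5, Theorem 2.1], the gain is only in length: the theorem reformulates (2), and our proof is Waddell's substitution read in both directions at once. The substantial simplification concerns complete graphs [5, Corollary 3.7], where two proofs are known to us.

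- The proof in [5] uses a rank theorem for incidence matrices and an induction. Its base case combines sixteen equations, and its inductive step examines ten edge configurations.
- The proof in [2, Theorem 11] is shorter. It builds two cycles through four prescribed edges, with cases that depend on how those edges meet. Complete bipartite graphs need a separate and longer list of cases [2, Lemma 15].

Our proof deletes two vertices, takes any spanning tree of what remains, and attaches the two vertices again. Since this needs only 3-connectivity, it covers both graph families and confirms Waddell's suggestion. To our knowledge, the 3-connected case is new.

Section 2 treats general QCOPs. Section 3 gives the spanning tree argument, derives its consequences, and answers the question of [2]. None of the proofs relies on a result from the cited papers.

## 2 The Polyhedral Characterization of Linearizable QCOPs

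Let

$$P\equiv\{(\boldsymbol x,\boldsymbol y):\ \boldsymbol x\in X,\ y_{ij}=x_ix_j\ \ \forall\, i<j\},$$

and write $\operatorname{aff}\{P\}$ for its affine hull. An equation is *valid* for a set when all points of the set satisfy it.

**Theorem 2.1** (Waddell [5]). *The instance (1) is linearizable if and only if, for some $\bar{\boldsymbol c}\in\mathbb R^m$ and $\bar\kappa\in\mathbb R$, the equation*

$$\bar{\boldsymbol c}^{\top}\boldsymbol x+\sum_{i<j}q_{ij}y_{ij}=\bar\kappa\tag{3}$$

*is valid for $\operatorname{aff}\{P\}$. In that case the objective equals $\bar\kappa+(\boldsymbol c-\bar{\boldsymbol c})^{\top}\boldsymbol x$ on $X$.*

*Proof.* Affine combinations preserve (3), so it is valid for $\operatorname{aff}\{P\}$ exactly when it holds on $P$. On $P$ it is the identity (2) with $\hat{\boldsymbol c}=\boldsymbol c-\bar{\boldsymbol c}$ and $\kappa=\bar\kappa$. □

Thus the linearizable vectors $\boldsymbol q$ are exactly the $\boldsymbol y$-coefficient vectors of the valid equations. The work in any application lies in determining these equations, which we now do for spanning trees of 3-connected graphs.

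## 3 Linearizable QMSTP Instances

Section 3.1 fixes notation and recalls the sufficient condition. Section 3.2 proves its necessity on 3-connected graphs. Section 3.3 recovers the known examples and determines the affine hull, and Section 3.4 proves the converse.

### 3.1 QMSTP Background

Throughout, $G=(V,E)$ is a connected simple graph with $n$ vertices and $m$ edges. It is *3-connected* if $n\ge4$ and it stays connected when any set of at most two vertices is deleted. We identify a spanning tree with its edge set. In the QMSTP, $X$ consists of the incidence vectors of the spanning trees, and we write $P(G)$ for the corresponding set $P$.

Costs are indexed by unordered pairs of distinct edges, so $q_{ef}=q_{fe}$, and likewise $y_{ef}=y_{fe}$. For a spanning tree $T$, put

$$q(T)\equiv\sum_{\{e,f\}\subseteq T}q_{ef}.$$

The linear costs $\boldsymbol c$ do not affect linearizability. Accordingly, we call $\boldsymbol q$ linearizable if there are $\boldsymbol\ell\in\mathbb R^E$ and $\kappa\in\mathbb R$ with

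$$q(T)=\kappa+\sum_{e\in T}\ell_e\qquad\text{for every spanning tree }T.\tag{4}$$

Each edge of $T$ lies in $n-2$ pairs within $T$, so for every $\boldsymbol\lambda\in\mathbb R^E$,

$$\sum_{\{e,f\}\subseteq T}(\lambda_e+\lambda_f)=(n-2)\sum_{e\in T}\lambda_e.\tag{5}$$

This gives the known fact that every weak sum is linearizable [2, 5].

The same count shows that the equations

$$\sum_{e\ne f}y_{ef}=(n-2)x_f\qquad\forall\, f\in E\tag{6}$$

are valid for $\operatorname{aff}\{P(G)\}$. Combining them with multipliers $\lambda_f$ gives $y_{ef}$ the coefficient $\lambda_e+\lambda_f$. The sufficient condition of [5, Theorem 3.2], that $\boldsymbol q$ arise from such a combination, therefore says exactly that $\boldsymbol q$ is a weak sum. By Theorem 2.1, this condition is necessary on $G$ precisely when the $\boldsymbol y$-coefficients of every valid equation arise in this way, which is [5, Theorem 3.3].

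### 3.2 A Necessary and Sufficient Condition on 3-Connected Graphs

All of the work is in the following lemma.

**Lemma 3.1.** *Let $G$ be 3-connected, and let $\boldsymbol p$ assign real costs to the pairs of edges. If $p(T)=0$ for every spanning tree $T$, then $\boldsymbol p=\boldsymbol 0$.*

*Proof.* Fix two edges $a=uv$ and $b=uw$ with a common end $u$, and set $d_e=p_{ae}-p_{be}$ for $e\notin\{a,b\}$.

For each vertex $t\neq u$, choose a spanning tree $S_t$ of the connected graph $G-\{u,t\}$. Let $e\notin\{a,b\}$ be an edge at $t$. Then $S_t\cup\{e,a\}$ and $S_t\cup\{e,b\}$ are both spanning trees of $G$. Indeed, if $e\ne tu$, then $e$ attaches $t$ to $S_t$, after which either $a$ or $b$ attaches $u$. If $e=tu$, then $t\notin\{v,w\}$ since $G$ is simple, so we may attach $u$ first and $t$ second. Subtracting the costs of the two trees gives

$$d_e+\sum_{f\in S_t}d_f=0.\tag{7}$$

Hence all edges at $t$, other than $a$ and $b$, have the same value of $d$. Since $G-u$ is connected, this value is the same for all $t\ne u$. Every edge has an end other than $u$, so $d$ is a constant $\delta$. Now (7) reads $(n-2)\delta=0$, so $\delta=0$.

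We have shown that $p_{ae}=p_{be}$ whenever $a$ and $b$ share an end and $e$ is a third edge. For fixed $e$, the graph $G-e$ is connected, so $p_{ae}$ takes a single value $\pi_e$ for all $a\ne e$. By symmetry, $\pi_e=p_{ae}=\pi_a$. Thus $\boldsymbol p$ is constant, and $p(T)=0$ forces the constant to be zero. □

**Theorem 3.2.** *On a 3-connected simple graph, a QMSTP instance is linearizable if and only if $\boldsymbol q$ is a weak sum.*

*Proof.* Sufficiency is (5). Conversely, suppose that (4) holds, and put

$$\lambda_e=\frac{1}{n-2}\Big(\ell_e+\frac{\kappa}{n-1}\Big),\qquad p_{ef}=q_{ef}-\lambda_e-\lambda_f .$$

By (4) and (5), $p(T)=0$ for every spanning tree $T$. Lemma 3.1 gives $q_{ef}=\lambda_e+\lambda_f$. □

Three ingredients of this proof come from Ćustić and Punnen [2, Theorem 11 and Lemma 13]: subtracting a weak sum, comparing trees that differ in one edge, and chaining the resulting equalities. In their terminology, $S_t$ is a *backbone* for $\{a,b\}$ and two edges at $t$. Similar comparisons appear in the appendix of [5]. Our simplification is to exchange only edges that share an end. A backbone is then any spanning tree of $G-\{u,t\}$, so no cycles have to be constructed.

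### 3.3 Examples

We first recover [5, Corollary 3.7] and the characterizations in [2, Theorem 11 and Lemma 15].

**Corollary 3.3.** *On any complete graph $K_n$, and on $K_{r,s}$ with $r,s\ge3$, a QMSTP instance is linearizable if and only if $\boldsymbol q$ is a weak sum.*

*Proof.* These graphs are 3-connected, except for $K_n$ with $n\le3$. On a graph with at most three edges, every $\boldsymbol q$ is a weak sum. For three edges $e,f,g$, take $\lambda_e=\frac12(q_{ef}+q_{eg}-q_{fg})$ and its two analogues. With fewer edges there is at most one pair. □

Theorem 3.2 also determines the affine hull that appears in Theorem 2.1.

**Corollary 3.4.** *If $G$ is 3-connected, then $\operatorname{aff}\{P(G)\}$ is the solution set of (6) together with $\sum_{e\in E}x_e=n-1$.*

*Proof.* These equations are valid, so it suffices to express every valid equation as a linear combination of them. By Theorems 2.1 and 3.2, the $\boldsymbol y$-coefficients of a valid equation form a weak sum. Subtracting a combination of (6) therefore leaves a valid equation $\boldsymbol\alpha^{\top}\boldsymbol x=\beta$.

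If edges $a$ and $b$ share an end $u$, then each of them completes a fixed spanning tree of $G-u$ to one of $G$, so $\alpha_a=\alpha_b$. As $G$ is connected, $\boldsymbol\alpha$ is constant, and the remaining equation is a multiple of $\sum_e x_e=n-1$. □

### 3.4 Resolution of the Open Question

The following question was posed in [2] and appears in [5] as Open Question 3.1.

**Question 3.1.** *On which biconnected graphs is every linearizable $\boldsymbol q$ a weak sum?*

Graphs with at most three edges have this property, by the proof of Corollary 3.3. The next theorem decides all other connected simple graphs. Its construction extends the equation $x_i+x_j-y_{ij}=1$, which [5] uses when every spanning tree contains at least one of the edges $i$ and $j$.

**Theorem 3.5.** *Let $G$ be a connected simple graph with at least four edges. Every linearizable $\boldsymbol q$ on $G$ is a weak sum if and only if $G$ is 3-connected.*

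*Proof.* By Theorem 3.2, we need only treat a graph $G$ that is not 3-connected. Note that $n\ge4$. We first find a set $F\subseteq E$ and an integer $s$ such that

(i) $F$ and $E\setminus F$ each contain at least two edges, and

(ii) $|T\cap F|\in\{s,s+1\}$ for every spanning tree $T$.

If $G$ has a vertex of degree one, let $F$ consist of the edge at that vertex and any other edge, and take $s=1$.

Otherwise, choose a set $U$ of one or two vertices such that $G-U$ is disconnected. Let $A$ be the vertex set of one component of $G-U$, and let $F$ be the set of edges with an end in $A$. Then $F$ contains all edges at a vertex of $A$, and none of the edges at a vertex of another component. All degrees are at least two, so (i) holds. For a spanning tree $T$, the edges of $T\cap F$ form a forest on $A\cup U$. Each component of this forest meets $U$, because a path in $T$ from $A$ to $U$ uses only edges of $F$ until it first reaches $U$. The forest thus has between $1$ and $|U|$ components, which gives (ii) with $s=|A|$.

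Now let $q_{ef}=1$ if $e,f\in F$, and $q_{ef}=0$ otherwise. With $k=|T\cap F|$, property (ii) gives $(k-s)(k-s-1)=0$, and hence

$$q(T)=\binom k2=s\,|T\cap F|-\binom{s+1}{2}.\tag{8}$$

So $\boldsymbol q$ is linearizable. By (i), there are distinct $a,b\in F$ and distinct $e,f\notin F$. A weak sum would satisfy $q_{ab}+q_{ef}=q_{ae}+q_{bf}$, but here the two sides are $1$ and $0$. □

The next result contains Corollaries 3.6 and 3.8 of [5]. It also settles the suggestion in [5, Section 4] that a minimum degree proportional to $n$ might suffice.

**Corollary 3.6.** *For biconnected simple graphs with $n\ge4$ vertices, the following hold.*

*(a) If some vertex has degree two, the weak sum condition is not necessary for linearizability.*

*(b) For every even $n$, there is such a graph of minimum degree $n/2$ on which the condition is not necessary.*

*(c) If the minimum degree exceeds $n/2$, the condition is necessary.*

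*Proof.* These graphs have at least four edges, so Theorem 3.5 applies. In (a), deleting the two neighbors of the vertex disconnects the graph. For (b), take two copies of $K_{n/2+1}$ that share exactly two vertices and the edge between them. For (c), suppose that $G-U$ is disconnected with $|U|\le2$. A vertex in its smallest component has degree at most $\frac12(n-|U|)-1+|U|\le n/2$ in $G$, a contradiction. □

As an illustration, take two copies of $K_4$ sharing an edge. This graph has six vertices, eleven edges and minimum degree three. Let $F$ consist of the five edges that lie only in the first copy, and charge one unit for each pair within $F$. Every spanning tree uses two or three edges of $F$, so by (8) its cost is $2|T\cap F|-3$. The instance is linearizable, but its costs are not a weak sum.

## 4 Conclusions and Future Research

The polyhedral characterization of [5] is a substitution into the definition of linearizability. Its application to complete graphs reduces to the single identity (7), which holds on every 3-connected simple graph. Among connected simple graphs with at least four edges, these are exactly the graphs on which the weak sum condition is necessary.

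We leave two questions. First, on a biconnected graph, do the weak sums and the costs built in Theorem 3.5 from two-vertex cuts span all linearizable costs, if $A$ may be any union of components? Second, does Lemma 3.1 extend to the bases of 3-connected matroids of rank and corank at least two? Our proof uses vertices, so it does not carry over directly.
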